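# Robustness Checks When the Model Does Not Fit: Sharp Rates for Neural Approximate Estimation

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

A structural model can be re-estimated cheaply once its moment function has been approximated by a neural network trained on $n$ model solutions. The convergence theory of Catherine, Ebrahimian, Fereydounian, Sraer and Thesmar (2024) for this method assumes that the model matches the targeted moments exactly. We drop this assumption and determine the optimal rate, up to logarithmic factors.

We consider uniformly identified moment functions of $K\ge2$ parameters that lie in a Barron ball of order $\sigma\ge1$ and are evaluated without noise. Targets are drawn after training, by uniformly perturbing model moments by at most $r\le1$. With suitably chosen training points, the estimation error for all but a vanishing share of targets is at most of order
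$$n^{-1/2-\sigma/K}+r\,n^{-1/2-(\sigma-1)/K}+(r\,n^{-\sigma/K})^{1/(2-\sigma)},$$
where the last term appears only if $\sigma<2$. No procedure does better if there are more moments than parameters, the Barron ball is large enough, and $r\le1/(100K)$. Under these conditions and for fixed $r>0$, the exponent escapes the curse of dimensionality exactly when $\sigma\ge2$. For $\sigma=1$, the optimal rate is then $n^{-1/K}$ with sequentially chosen training points and $n^{-1/(2K-1)}$ with points fixed in advance.

## 1 Introduction

A robustness check in structural work re-estimates a model on a new vector of moments $m$, which may come from a subsample, a longer list of statistics, or a rival model. If $f(\theta)$ denotes the model's moments, each check calls for
$$\theta^*\in\arg\min_\theta\,(m-f(\theta))^\top W(m-f(\theta)).$$
Evaluating $f$ is expensive. Catherine et al. (2024), henceforth CEFST, therefore evaluate it at $n$ points, fit an approximation $f_n$, and reuse $f_n$ in every check. Their Theorem 1 shows that the resulting estimate $\hat\theta_n$ converges to $\theta^*$. Their informal Proposition 3 gives neural networks the speed $(\log n/n)^{1/4}$, whose exponent is free of the number $K$ of parameters.

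Both results assume that $m=f(\theta^*)$. This generally fails once there are more moments than parameters, as in checks on moment selection. The misfit can be substantial: in Table B.1 of CEFST, the variance of leverage is .0266 in the data and .0002 in the model.

This paper determines how accurate the method can be when the misfit has size $r$. Smoothness is measured by the Barron order $\sigma$. The case $\sigma=1$ is the class behind the neural network rate of CEFST. The table gives the error for a typical check, up to logarithms, under the assumptions of Section 3.

| | Benchmark from earlier work | Training points fixed in advance | Training points chosen sequentially |
|---|---|---|---|
| $r=0$, $\sigma=1$ | $n^{-1/4}$ (CEFST) | $n^{-1/2-1/K}$ | $n^{-1/2-1/K}$ |
| $r>0$ fixed, $\sigma=1$ | $n^{-1/(2K)}$ (Section 2) | $n^{-1/(2K-1)}$ | $n^{-1/K}$ |
| $r>0$ fixed, $\sigma\ge2$ | $n^{-\sigma/(2K)}$ (Section 2) | $n^{-1/2-(\sigma-1)/K}$ | $n^{-1/2-(\sigma-1)/K}$ |

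Every entry in the last two columns has a matching lower bound. The lower bounds hold for overidentified models, a large enough Barron ball and $r\le1/(100K)$. They cover all estimators, including randomized ones and those that use no network.

Two conclusions follow. First, on Barron's class a fixed positive misfit, however small, brings back the curse of dimensionality, and order $\sigma=2$ is exactly what removes it. Second, choosing training points sequentially does not improve the exponent under exact fit, but nearly doubles it under misfit when $\sigma=1$.

Section 2 reviews related work. Section 3 states the main theorem, Section 4 treats training points fixed in advance, and Section 5 concludes. All proofs are in Appendix A.

## 2 Related literature

Our starting point is CEFST. Kristensen and Salanié (2017) analyze how approximation error passes into estimators and how to correct it. Huch and Keane (2026) prove consistency and asymptotic normality for estimators based on neural emulators, under conditions on the emulator's accuracy. We ask instead what accuracy $n$ model solutions can deliver. Hall and Inoue (2003) show that errors in the Jacobian have first-order effects in misspecified GMM. The second term of our rate reflects the same mechanism.

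The closest result on learning $f$ is due to Voigtlaender (2022), who sharpens Barron (1994). He shows that the optimal $L^p$ error from $n$ samples of a Barron function of order $\sigma$ is $n^{-1/\max(p,2)-\sigma/K}$, up to logarithms. Our rate at $r=0$ is his $L^2$ rate, and our first lower bound adapts his sums of bumps. Our contribution concerns $r>0$, where the estimate responds to narrow features of $f$ that have little effect on $L^2$ error.

Minimum distance estimation is a nearest-point projection. Chazal, Cohen-Steiner and Mérigot (2007) prove that the projection onto a compact set is, in $L^1$, locally $1/2$-Hölder in the Hausdorff distance. Combined with the optimal uniform error $n^{-\sigma/K}$, this gives the benchmark $n^{-\sigma/(2K)}$ above. Theorem 1 improves that exponent for all $\sigma\ge1$ and $K\ge2$. We know of no earlier matching upper and lower bounds for this problem under misfit.

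Several tools are borrowed. Lemma A.1 is a contact-set argument in the style of Alexandrov and Jensen (see Crandall, Ishii and Lions, 1992). Lemma A.2 uses Maurey's sampling method (Pisier, 1981), as in the compressed sensing literature (Rudelson and Vershynin, 2008; Haviv and Regev, 2016). Lemma A.3 uses the classical Faber–Schauder expansion. The slicing by lines in the proof of Theorem 2 is in the spirit of Chazal et al. (2007).

## 3 The approach: Setting and main result

### 3.1 Description and notation

Let $\Theta=[0,1]^K$ and $f:\Theta\to\mathbb R^M$, and write $|\cdot|$ for the Euclidean norm. Multiplying moments by $W^{1/2}$, we take $W$ to be the identity. The true and approximate estimates are
$$\theta^*\in\arg\min_{\theta\in\Theta}|m-f(\theta)|,\qquad \hat\theta_n\in\arg\min_{\theta\in\Theta}|m-f_n(\theta)|.\tag{1}$$

The Barron norm $\|f\|_\sigma$ is the infimum of $\int(1+|a|)^\sigma\,d|\mu|(a,b)$ over $\mathbb R^M$-valued measures $\mu$ such that $f(\theta)=\int\cos(a^\top\theta+b)\,d\mu(a,b)$ on $\Theta$.

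**Assumption 1.** *We have $K\ge2$ and $\sigma\ge1$, and $f$ belongs to the class $\mathcal F$ of functions satisfying:*

*i. $\|f\|_\sigma\le B$.*

*ii. $|f(\theta)-f(\theta')|\ge\frac12|\theta-\theta'|$ for all $\theta,\theta'\in\Theta$.*

Up to the scale of $W$, part (ii) says that $f$ is one-to-one and has a Jacobian of full rank everywhere.

**Checks.** A *check with misfit $r$* is a target
$$m=f(\theta_0)+rZ,\tag{2}$$
where $\theta_0$ is uniform on $\Theta$ and $Z$ is independent and uniform on the unit ball of $\mathbb R^M$. Exact fit is the case $r=0$. Our upper bounds extend to any law of $(\theta_0,Z)$ with bounded density relative to this one, after multiplying the failure probability by that bound.

**Procedures.** A *procedure* evaluates $f$ exactly at no more than $n$ points. It then receives $m$ and returns an estimate. It may use random numbers, but it does not see $m$ during training. Its design is *sequential* if each point may depend on earlier values of $f$, and *fixed* otherwise. Grids, Halton sequences and uniform draws are fixed designs.

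**Approximations.** A *fit* is a shallow network
$$\sum_i c_i\cos(a_i^\top\theta+b_i),\qquad \sum_i|c_i|(1+|a_i|)^\sigma\le2B,$$
that reproduces the training data. A fit with at most $nM+1$ nodes exists by Carathéodory's theorem, because the data vector in $\mathbb R^{nM}$ is an average of data vectors of such networks with one node.

A continuous function $f_n$ is *admissible* if it is uniformly within $n^{-1-2\sigma/K}$ of some fit. Sigmoid networks are dense in the continuous functions (Cybenko, 1989), so there are admissible networks with the architecture in Proposition 3 of CEFST. We do not require $f_n$ to be one-to-one.

### 3.2 Convergence without exact fit

We begin with an inequality that needs only continuity.

**Proposition 1.** *Let $f$ be continuous on a compact set $\Theta$. Fix $\theta_0\in\Theta$, $r\ge0$ and $\gamma\in(0,1)$, and let $m=f(\theta_0)+rZ$. With probability at least $1-2M\gamma$, and surely if $r=0$, the following holds for every continuous $f_n$ and all solutions of (1):*
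$$|f(\hat\theta_n)-f(\theta^*)|\le\gamma^{-1}\left(3g_0+g_1+\sqrt{2rg_1}\right),\tag{3}$$
*where $g=f_n-f$, $g_0=|g(\theta^*)|$ and $g_1=|g(\hat\theta_n)-g(\theta^*)|$.*

*Proof.* See Appendix A.3. □

If $r=0$ and $f_n\to f$ uniformly, then (3) gives $f(\hat\theta_n)\to m$. By compactness, $\hat\theta_n\to\theta^*$ when $\theta^*$ is unique, which is Theorem 1 of CEFST. When $r>0$, the square root applies only to the *variation* of the approximation error between the two estimates. We exploit this by bounding that variation on successively smaller neighborhoods.

### 3.3 The optimal speed of convergence

Define
$$\rho_n(r)=n^{-\frac12-\frac\sigma K}+r\,n^{-\frac12-\frac{\sigma-1}K}+\begin{cases}\left(r\,n^{-\sigma/K}\right)^{\frac1{2-\sigma}}&\text{if }\sigma<2,\\[2pt]0&\text{if }\sigma\ge2.\end{cases}\tag{4}$$

**Theorem 1** (Optimal rate under misfit)**.** *Under Assumption 1, there are positive constants $c,C,n_0$, depending only on $K,M,\sigma,B$, and a constant $B_0$, depending only on $K,\sigma$, such that for $n\ge n_0$:*

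*i. There is a deterministic sequential design with the following property. For every $f\in\mathcal F$, $r\in[0,1]$ and admissible $f_n$, with probability at least $1-1/\log n$ over the check (2), all solutions of (1) satisfy*
$$|\hat\theta_n-\theta^*|\le(\log n)^C\rho_n(r).$$

*ii. Suppose $M>K$, $B\ge B_0$ and $0\le r\le1/(100K)$. For every procedure, even a sequential and randomized one that knows $r$, there is $f\in\mathcal F$ for which its estimate $\hat\theta$ satisfies*
$$\mathbb P\left[\,|\hat\theta-\theta^*|\ge c\,\rho_n(r)\right]\ge1/3.$$

*Proof.* See Appendices A.4 and A.5. □

The design in part (i) does not depend on $r$, and estimates may lie on the boundary of $\Theta$. The design has $O(\log n)$ rounds. Each round generates artificial checks from the current fit and estimates them with that fit. It then evaluates $f$ on small finite-difference stencils near these estimates.

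The first two terms of (4) are the errors in learning the level and the slope of $f$. The third comes from narrow spikes on the surface $f(\Theta)$. A spike of height $h$ that points toward the target attracts the estimate from a distance of about $\sqrt{rh}$. A whole lattice of spikes has about the same Barron norm as a single one. When $\sigma<2$, such a lattice can capture a large share of checks while occupying too little volume for the training sample to find it.

For fixed $r>0$ and $\sigma<2$, the optimal exponent is therefore at most $\sigma/((2-\sigma)K)$, which vanishes as $K$ grows. For $\sigma\ge2$ it exceeds $1/2$ in every dimension.

### 3.4 Why some checks must be excluded

**Proposition 2.** *Under Assumption 1, let $M\ge K$, $B\ge B_0$ and $n\ge n_0$. For every procedure there are $f\in\mathcal F$ and a target $m\in f(\Theta)$ at which the error is at least $c\,n^{-\sigma/K}$ with probability at least $1/3$.*

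*Proof.* See Appendix A.6. □

In particular, for $\sigma=1$ and $K>4$, the speed $(\log n/n)^{1/4}$ cannot hold uniformly over models and targets. The informal argument of CEFST passes from mean-square to uniform error through their inequality (A.66), which contains a term that does not vanish with $n$.

## 4 What a fixed training dataset can achieve

CEFST choose all training points in advance. The next theorem gives the cost of that choice.

**Theorem 2** (Fixed designs)**.** *Under Assumption 1, with constants as in Theorem 1 and $n\ge n_0$:*

*i. If $\sigma\ge2$, or if $r=0$, a fixed design attains the bound in Theorem 1(i).*

*ii. If $\sigma=1$, a fixed design attains the bound in Theorem 1(i) with $\rho_n(r)$ replaced by*
$$\bar\rho_n(r)=n^{-\frac12-\frac1K}+r\,n^{-\frac1{2K-1}}.$$

*iii. Suppose $\sigma=1$, $M>K$, $B\ge B_0$ and $0\le r\le1/(100K)$. For every procedure with a fixed, possibly random, design, there is $f\in\mathcal F$ with*
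$$\mathbb P\left[\,|\hat\theta-\theta^*|\ge c\,\bar\rho_n(r)/\log n\right]\ge1/3.$$

*Proof.* See Appendix A.7. □

The gap between the two theorems arises because a model of order $\sigma=1$ can have ridges, which draw estimates onto thin neighborhoods of curves. A sequential design locates the ridges and samples along them. A fixed design spends almost all of its points elsewhere.

The corporate finance model of CEFST has $K=7$. In that dimension, with $\sigma=1$, the optimal exponent is $9/14$ under exact fit. Under a small fixed misfit it is $1/7$ with a sequential design and $1/13$ with a fixed one. It returns to $9/14$ when $\sigma=2$. These are worst-case exponents over $\mathcal F$, not estimates for that particular model.

## 5 Conclusion

On Barron classes, the accuracy of approximate structural estimation depends on how well the model fits. Theorem 1 gives this dependence for every order $\sigma\ge1$, and Theorem 2 shows that the choice of training points can change the exponent.

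The results count exact model evaluations. They do not account for simulation noise or for the cost of computing the design and the network. The constants may grow quickly with $K$ and $M$. For fixed designs with $1<\sigma<2$ and $r>0$, the lower bound of Theorem 1 applies, but we have not determined the optimal rate.

# APPENDIX

## A Proofs

### A.1 Preliminaries

**Conventions.** Constants $c,C$ depend only on $K,M,\sigma,B$ and may change from line to line. We take $n$ large and set
$$\ell=\log n,\qquad\delta=n^{-1/K},\qquad\varepsilon=\delta^\sigma n^{-1/2},\qquad s=\min(\sigma,2).$$
Since $K\ge2$, we have $n^{-1/2}\le\delta$. We write $X\preceq Y$ for $X\le C\ell^CY$. The constants hidden in $\preceq$ never depend on the exponents $C_1,C_2$ chosen below.

Let $J$ be the least integer with $2^{-J}\le\varepsilon^2$, so that $J=O(\ell)$. The *cells* of level $j$ are the half-open dyadic cubes of side $2^{-j}$, closed at the upper boundary so that they partition $\Theta$. The *cubes* of level $j$ are their closures. The oscillation of $g$ on a set $U$ is $\operatorname{osc}_Ug=\sup_{\theta,\theta'\in U}|g(\theta)-g(\theta')|$.

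Any $g$ is Lipschitz with constant $\|g\|_\sigma$. If $\sigma\ge2$, its second derivatives obey the same bound.

**Interpolation.** Let $q=\lceil\sigma\rceil$. The *grid* is the finest regular grid in $\Theta$ with at most $n/2$ points whose number of intervals per side is a multiple of $q$. Let $I$ be continuous piecewise tensor-product interpolation of degree $q$ on the grid. Let $\Pi_i$ be piecewise multilinear interpolation at the vertices of level $i$. For $\psi(\theta)=\cos(a^\top\theta+b)/(1+|a|)^\sigma$,
$$\|\psi-I\psi\|_\infty\le C\delta^\sigma,\qquad\operatorname{Lip}(\psi-I\psi)\le C\delta^{\sigma-1},\qquad\|\psi-\Pi_i\psi\|_\infty\le C2^{-is}.\tag{A.1}$$
Indeed, before division by $(1+|a|)^\sigma$, stability of interpolation and Taylor's theorem bound the three quantities by $C\min(1,(\delta|a|)^q)$, $C|a|\min(1,(\delta|a|)^{q-1})$ and $C\min(1,(2^{-i}|a|)^2)$. By integration, (A.1) also holds for every $g$ with $\|g\|_\sigma\le3B$.

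### A.2 Intermediate proof steps

**Lemma A.1.** *Let $S\subset\mathbb R^M$ be compact, $y\in S$, $\gamma\in(0,1)$ and $m=y+rZ$. With probability at least $1-2M\gamma$, and surely if $r=0$, there is $p\in S$ such that*
$$|m-p'|^2-|m-p|^2\ge\gamma|p'-p|^2\quad\text{for all }p'\in S.\tag{A.2}$$

*Proof.* If $r=0$, take $p=y$. Otherwise, let $\Gamma$ be the compact set of pairs $(x,p)$ such that $|x-y|\le r/(1+\gamma)$ and $p$ is a nearest point of $S$ to $x$. Put $T(x,p)=(1-\gamma)x+\gamma p$. Since $|p-x|\le|y-x|$, we have $|T(x,p)-y|\le r$.

For $p'\in S$ we have $2\langle x-p,p'-p\rangle\le|p'-p|^2$. At $m=T(x,p)$, the left side of (A.2) equals $|p'-p|^2-2(1-\gamma)\langle x-p,p'-p\rangle$. Hence (A.2) holds on $T(\Gamma)$.

Any two pairs in $\Gamma$ satisfy $\langle x-x',p-p'\rangle\ge0$, so $|T(x,p)-T(x',p')|\ge(1-\gamma)|x-x'|$. Thus a $(1-\gamma)^{-1}$-Lipschitz map sends $T(\Gamma)$ onto a ball of radius $r/(1+\gamma)$. Comparing volumes,
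$$\mathbb P[m\in T(\Gamma)]\ge\left(\frac{1-\gamma}{1+\gamma}\right)^M\ge1-2M\gamma.\qquad□$$

Letting $\gamma\to0$ shows that $\theta^*$ is almost surely unique under Assumption 1.

**Lemma A.2.** *Let $\lambda$ be a random linear combination of point evaluations. Suppose that it takes at most $n^C$ values, that its coefficients have absolute sum at most $n^C$, and that $|\lambda\psi|\le1$ for every $\psi$ as in (A.1). For $1\le n'\le n$, there are values $\lambda_1,\dots,\lambda_{n'}$ of $\lambda$ such that*
$$\|g\|_\sigma\le3B\ \text{ and }\ \lambda_1g=\dots=\lambda_{n'}g=0\quad\Longrightarrow\quad\mathbb E|\lambda g|^2\le C\ell^3/n'.$$

*Proof.* It suffices to treat scalar $g$ with $\|g\|_\sigma<1$. Such a $g$ is the mean of a random element of the set consisting of $0$ and the functions $\psi$.

For any constant $A$, this set has an $n^{-A}$-net of polynomial size in the uniform norm. This is because $\psi$ is Lipschitz in $(a,b)$, and $\|\psi\|_\infty\le n^{-A}$ when $|a|\ge n^A$. Choose $A$ so that rounding to the net changes every value $\lambda\psi$ by at most $1/n$.

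Let $\tau\in[n^{-1/2},1]$ be dyadic. By Hoeffding's inequality and a union bound over the values of $\lambda$, some average $g_\tau$ of $\lceil C\ell/\tau^2\rceil$ net elements satisfies $|\lambda(g-g_\tau)|\le\tau/3$ for every value of $\lambda$. There are at most $\exp(C\ell^2/\tau^2)$ such averages.

Draw $\lambda_1,\dots,\lambda_{n'}$ independently. If an average $h$ satisfies
$$\mathbb P[|\lambda h|>\tau/2]>C'\ell^2/(n'\tau^2),$$
then some $i$ has $|\lambda_ih|>\tau/2$, except with probability $\exp(-C'\ell^2/\tau^2)$. For large $C'$, a union bound gives a draw for which this holds for all such $h$ and all $\tau$. Fix that draw.

If every $\lambda_ig$ is zero, then $|\lambda_ig_\tau|\le\tau/3$ for all $i$. Hence
$$\mathbb P[|\lambda g|>\tau]\le\mathbb P[|\lambda g_\tau|>\tau/2]\le C'\ell^2/(n'\tau^2).$$
Since $|\lambda g|\le1$, summing over the $O(\ell)$ values of $\tau$ proves the claim. □

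Each design below uses Lemma A.2 at most $C\ell^2$ times, with functionals that involve $O(1)$ points. We take $n'=\lfloor cn/\ell^2\rfloor$, so that at most $n$ evaluations are made in total. The conclusion of the lemma becomes $\mathbb E|\lambda g|^2\preceq1/n$.

For $\varepsilon\le t\le1$, define
$$\omega(t)=t\varepsilon/\delta+(t\delta)^s+t^sn^{-1/2}.$$
Note that $\varepsilon^2\le\omega(t)\le3t\delta$.

**Lemma A.3.** *Let $t=2^{-j}\in[\varepsilon,1]$ and let $X$ be a random point of $\Theta$. Using Lemma A.2 $O(\ell)$ times, one can choose a set of points, called the batch for $(X,j)$, with the following property.*

*If $\|g\|_\sigma\le3B$ and $g$ vanishes on the grid and the batch, there is a union $\mathcal B$ of level-$j$ cells with $\mathbb P[X\in\mathcal B]\le\ell^{-5}$ such that, for $x\in\Theta\setminus\mathcal B$ and $U=\{\theta\in\Theta:|\theta-x|\le t\}$,*
$$\sup_U|g|\preceq\varepsilon+\omega(t),\qquad\operatorname{osc}_Ug\preceq\omega(t).\tag{A.3}$$

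*Proof.* Choose $Q$ uniformly among the at most $3^K$ level-$j$ cubes that meet the closure of the cell of $X$. Let $v,v'$ be independent uniform vertices of $Q$. For $j<i\le J$, let $v_i$ be uniform among the level-$i$ vertices in $Q$. By (A.1), Lemma A.2 applies to each of the functionals
$$\frac{(g-Ig)(v)}{C\delta^\sigma},\qquad\frac{(g-Ig)(v)-(g-Ig)(v')}{Ct\delta^{\sigma-1}},\qquad\frac{(g-\Pi_{i-1}g)(v_i)}{C2^{-is}}.$$
The batch consists of all points used by the selected functionals.

Let $g$ be as in the statement, so that $Ig=0$. Let $z_i$ be the maximum of $|g-\Pi_{i-1}g|$ over the level-$i$ vertices in $Q$, and put $u=2^{-i}$. There are at most $C(t/u)^K$ such vertices, so
$$\mathbb E z_i^2\preceq(t/u)^Ku^{2s}/n.$$
Also $z_i\le Cu^s$ by (A.1). By Markov's inequality and a union bound, the following hold, except for a set of cubes $Q$ of probability at most $3^{-K}\ell^{-5}$:
$$\max_v|g(v)|\preceq\varepsilon,\qquad\max_{v,v'}|g(v)-g(v')|\preceq t\varepsilon/\delta,\qquad z_i\preceq u^s\min\left(1,(t/u)^{K/2}n^{-1/2}\right)\ \text{ for all }i.$$

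The last expression is at most $(t\delta)^s+t^sn^{-1/2}$. This is clear for $u\le t\delta$. On $[t\delta,t]$, the function $u^s(t/u)^{K/2}n^{-1/2}$ is monotone, and these two terms are its endpoint values.

Now write
$$g=\Pi_jg+\sum_{i=j+1}^J\Pi_i(g-\Pi_{i-1}g)+(g-\Pi_Jg).$$
On $Q$, the first term is a convex combination of vertex values, the $i$th summand is at most $z_i$, and the remainder is at most $C\varepsilon^2$. So the bounds (A.3) hold on every nonexceptional cube.

Let $\mathcal B$ be the union of the cells whose closure meets an exceptional cube. Then $\mathbb P[X\in\mathcal B]\le\ell^{-5}$. For $x\notin\mathcal B$, the set $U$ is covered by nonexceptional cubes that all meet the cube of $x$, which gives (A.3). □

Since $\varepsilon^2\le\omega(t)$, the bounds (A.3) survive a uniform perturbation of $g$ by $\varepsilon^2$. They therefore apply to $f_n-f$ for every admissible $f_n$.

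### A.3 Proof of Proposition 1

Apply Lemma A.1 with $S=f(\Theta)$. On its event, $p=f(\theta^*)$. Put
$$d_f=|f(\hat\theta_n)-f(\theta^*)|,\qquad G=|m-f(\hat\theta_n)|^2-|m-f(\theta^*)|^2.$$
Optimality of $\hat\theta_n$ gives
$$|m-f(\hat\theta_n)-g(\theta^*)|\le|m-f(\theta^*)-g(\theta^*)|+g_1.$$
Square both sides and use $|m-f(\theta^*)|\le r$. Together with (A.2), this yields
$$\gamma d_f^2\le G\le2d_fg_0+2g_1(r+g_0)+g_1^2.\tag{A.4}$$
Hence $d_f\le2g_0/\gamma+\gamma^{-1/2}(\sqrt{2rg_1}+g_0+g_1)$, which implies (3). □

### A.4 Proof of Theorem 1(i)

**Step 1. Constructing the design.** Let $\bar j$ be the last level with $2^{-j}\ge\varepsilon$. Let $X^\circ$ be a uniform point on a face of $\Theta$ chosen uniformly among all $3^K$ faces, including $\Theta$ itself. The *base design* consists of the grid and the batches for $(X^\circ,j)$, $0\le j\le\bar j$. It is a fixed design.

Then, for $j=0,\dots,\bar j$ in turn:

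1. Choose a fit $f^{(j)}$ to all data collected so far. Let $\theta^{(j)}(m)$ be the lexicographically least minimizer of $|m-f^{(j)}(\theta)|$.
2. Add the batch for $(X_j',j)$, where
$$X_j'=\theta^{(j)}\left(f^{(j)}(\theta_0)+2^{-k}Z\right)$$
and $k$ is independent and uniform on $\{-1,\dots,J\}$.

The law of $X_j'$ depends only on the data. Once $f$ is fixed, all fits are deterministic, and the only randomness is in the check.

**Step 2. A contraction inequality.** Let $L_1=\ell^{C_1}\rho_n(r)$. We claim that, for $L_1\le t\le1$,
$$\frac{\varepsilon+\omega(t)+\sqrt{r\omega(t)}}t\le C\left(\ell^{-cC_1}+\delta^{1/2}\right).\tag{A.5}$$
We have $\varepsilon/t\le\ell^{-C_1}$ and $\omega(t)/t\le3\delta$. Moreover,
$$\frac{r\omega(t)}{t^2}=\frac{r\varepsilon}{\delta t}+r\left(\delta^s+n^{-1/2}\right)t^{s-2}.$$
The first term is at most $\ell^{-C_1}$. If $\sigma\ge2$, the second is at most $2\delta$.

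If $\sigma<2$, then $r\delta^\sigma\le\rho_n(r)^{2-\sigma}$ by (4). Put $y=rn^{-1/2}\le\delta$. Then $\rho_n(r)\ge y\delta^{\sigma-1}\ge y^\sigma$, so $\rho_n(r)^{2-\sigma}\ge y^{\sigma(2-\sigma)}\ge y$. The second term is thus at most $2(\rho_n(r)/t)^{2-\sigma}$. This proves (A.5).

**Step 3. Setting up an induction.** Work on the event of Proposition 1 with $\gamma=\ell^{-2}$. Let
$$\mathcal G_j=\{f^{(i)}:j\le i\le\bar j\}\cup\{f_n\}.$$
Let $A_j$ be the statement that, for every $h\in\mathcal G_j$, every minimizer of $|m-h(\theta)|$ lies within $2^{-j}/4$ of $\theta^*$.

By (A.1), $\|h-f\|_\infty\le C\delta^\sigma$ for all $h\in\mathcal G_0$. So (3) and Assumption 1(ii) give $A_0$.

Suppose that $A_j$ holds and $t=2^{-j}\ge L_1$. Call $X\in\Theta$ an *anchor* if $|X-\theta^*|\le t/4$ and (A.3) holds at $x=X$ for $g=h-f$, for every $h\in\mathcal G_{j+1}$. If an anchor exists, then $\theta^*$ and all minimizers for these $h$ lie within $t$ of it. By (3), each such minimizer $\theta$ satisfies
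$$|\theta-\theta^*|\preceq\varepsilon+\omega(t)+\sqrt{r\omega(t)}.$$
By (A.5), this distance is at most $t/8$ when $C_1$ is large. Hence $A_{j+1}$ holds.

**Step 4. Finding an anchor when $t\ge16r$.** Take $X=\theta_0$. We have
$$|\theta^*-\theta_0|\le2|f(\theta^*)-f(\theta_0)|\le4r\le t/4.$$
The law of $\theta_0$ is at most $3^K$ times that of $X^\circ$. By the base design, (A.3) fails with probability $O(\ell^{-5})$ for each $h$.

**Step 5. Finding an anchor when $t<16r$.** Take $X=\theta^{(j)}(m)$, which is within $t/4$ of $\theta^*$ by $A_j$.

The base batch of level $\bar j$ gives $|f^{(j)}(\theta_0)-f(\theta_0)|\preceq\varepsilon$, except with probability $O(\ell^{-5})$. Since $r>\ell^{C_1}\varepsilon/16$, this difference is at most $r$ when $C_1$ is large.

Choose $k\in\{-1,\dots,J\}$ with $2r\le2^{-k}<4r$. For such $\theta_0$, the ball of radius $r$ around $f(\theta_0)$ lies in the ball of radius $2^{-k}$ around $f^{(j)}(\theta_0)$. The ratio of their volumes is at most $4^M$. Thus, for every Borel set $\mathcal B$,
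$$\mathbb P[X\in\mathcal B]\le4^M(J+2)\,\mathbb P[X_j'\in\mathcal B]+O(\ell^{-5}).$$
Every member of $\mathcal G_{j+1}$ was trained on the batch for $(X_j',j)$. So (A.3) fails with probability $O(\ell^{-4})$ for each $h$.

**Step 6. Concluding.** There are $O(\ell^2)$ pairs $(j,h)$, so the total failure probability is $O(\ell^{-2})\le1/\ell$. Outside this event, $A_j$ holds at the first level $j\ge0$ with $2^{-j}<L_1$. Therefore $|\hat\theta_n-\theta^*|\le L_1$. □

### A.5 Proof of Theorem 1(ii)

**Step 1. Reducing to a flat model.** Write $m=(x,z,y)\in\mathbb R^K\times\mathbb R\times\mathbb R^{M-K-1}$ and let $f_0(\theta)=(\theta,0,0)$. Put $B_0=\|f_0\|_\sigma+1$. This is finite because $f_0$ has a smooth, compactly supported extension.

For each term of $\rho_n(r)$, we construct a random $f\in\mathcal F$ for which the error is at least a constant times that term, with probability above $1/3$. Applying this to the largest term and fixing a realization of $f$ proves the theorem.

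In each construction, the law of $m$ under $f$ is within $o(1)$ in total variation of its law under $f_0$. This holds, in particular, whenever $\|f-f_0\|_\infty=o(r)$. We may therefore draw $m$ from its law under $f_0$, independently of $f$ and of the procedure's random numbers. All $o(1)$ terms below are uniform in $r$ and in the procedure.

Under this law, $x$ has density at most one and $\mathbb P[x\notin\Theta]\le Kr\le0.01$. Fix $\zeta=\zeta(M)>0$ with $\mathbb P[|Z_{K+1}|<\zeta]\le0.01$.

If $f=f_0+\psi e_{K+1}$ for a scalar function $\psi$, then Assumption 1(ii) holds automatically, and $\theta^*$ minimizes
$$V(\theta)=|\theta-x|^2+(z-\psi(\theta))^2.$$

**Step 2. Bumps with random signs.** Let $N=\lceil(100n)^{1/K}\rceil$ and divide $\Theta$ into $N^K$ equal boxes. For $\chi\in C_c^\infty((0,1)^K)$ and independent uniform signs $\eta_k$, put
$$\psi(\theta)=a\sum_{k\in\{0,\dots,N-1\}^K}\eta_k\,\chi(N\theta-k),\qquad a=c_0N^{-\sigma-K/2}.$$
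The Fourier coefficient of $\psi$ at $\nu\in\mathbb Z^K$ is
$$aN^{-K}\hat\chi(\nu/N)\sum_k\eta_ke^{-2\pi i\nu\cdot k/N}.$$
Over each period block of $N^K$ frequencies, the moduli of the last sum add up to at most $N^{3K/2}$, by Parseval and Cauchy–Schwarz. The rapid decay of $\hat\chi$ then gives $\|\psi\|_\sigma\le CaN^{\sigma+K/2}\le1$ for small $c_0$.

Let $\alpha=1/(400K)$. The *core* and *inner core* of a box are its scaled copies of $[\alpha,1-\alpha]^K$ and $[2\alpha,1-2\alpha]^K$. Boxes containing an evaluation point have total volume at most $0.01$. So, with probability at least $0.97$, $x$ lies in the inner core of a box $k$ that contains no evaluation point. Given the data, the random numbers and $m$, the sign $\eta_k$ is then uniform.

*First term.* Take $\chi=1$ on the core and $f=f_0+\psi e_1$. Since $\operatorname{Lip}\psi=o(1)$, we have $f\in\mathcal F$. The map $\theta\mapsto\theta+\psi(\theta)e_1$ is a diffeomorphism of $\Theta$ with Jacobian $1+o(1)$, which gives the total variation bound of Step 1. On the event above, $\theta^*=x-a\eta_ke_1$. The error is thus at least $a\ge c\varepsilon$ with conditional probability at least $1/2$.

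*Second term.* We may assume $r\ge\delta$, since otherwise the first term is larger. Take $\chi(u)=u_1$ on the core and $f=f_0+\psi e_{K+1}$. Then $\|\psi\|_\infty=o(r)$. The inequality $V(\theta^*)\le V(x)$ gives
$$|\theta^*-x|\le CraN\le Cc_0/N.$$
For small $c_0$, the point $\theta^*$ therefore lies in the core of box $k$. Its first-order condition is
$$\theta_1^*-x_1=(z-\psi(\theta^*))\,aN\eta_k.$$
When $|z|\ge\zeta r$, this has the sign of $z\eta_k$ and modulus at least $\zeta raN/2\ge cr\varepsilon/\delta$. The error is at least this large with conditional probability at least $1/2$.

In both cases the overall probability is at least $0.48-o(1)$.

**Step 3. A lattice of spikes.** Let $\sigma<2$ and $r>0$. Fix $\varphi\in C_c^\infty((-1,1))$ with $0\le\varphi\le1$ and $\varphi(0)=1$. The *comb* of width $w$ and periods $D_i\in[2w,1]$ is
$$\Phi(u)=\prod_i\sum_{k\in\mathbb Z}\varphi\left(\frac{u_i-kD_i}w\right).$$
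Its Fourier coefficient at frequency $(k_i/D_i)_i$ is $\prod_i(w/D_i)\hat\varphi(wk_i/D_i)$. By the rapid decay of $\hat\varphi$, the comb and all its translates satisfy
$$\|\Phi\|_\sigma\le Cw^{-\sigma},\quad\text{whatever the periods.}\tag{A.6}$$

Set
$$L=c_0(r\delta^\sigma)^{1/(2-\sigma)},\qquad w=\tfrac12L(100n)^{-1/K},\qquad h=KL^2/(\zeta r).$$
Take all periods equal to $L$, let $\xi$ be uniform on $[0,L)^K$, and let $f=f_0+\psi e_{K+1}$ with $\psi(\theta)=h\Phi(\theta-\xi)$. By (A.6), $\|\psi\|_\sigma\le Cc_0^{2-\sigma}\le1$ for small $c_0$. Since $L\le r\delta$, we have $h=o(r)$.

Suppose that $z\ge\zeta r$ and that the spike center nearest to $x$ lies in $\Theta$. This event has probability at least $0.485-o(1)$. At that center,
$$V\le KL^2/4+z^2-zh<z^2,$$
whereas $V\ge z^2$ outside the spikes. Hence $\theta_1^*$ is within $w$ of $\xi_1+L\mathbb Z$.

Now run the procedure on $f_0$. Its evaluation points and its output $\theta^\circ$ are independent of $\xi$. The spikes occupy a fraction $1/(100n)$ of space, so all evaluation points miss them with probability at least $0.99$. In that case the procedure also returns $\theta^\circ$ when run on $f$.

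Finally, $\theta_1^\circ$ is within $L/50$ of $\xi_1+L\mathbb Z$ with probability $0.04$. The error is therefore at least $L/50-w\ge L/100$, with probability at least $0.435-o(1)$. This gives the third term. □

### A.6 Proof of Proposition 2

Use $f_0$ and the boxes of Appendix A.5, with $\chi=1$ on the core. When the procedure runs on $f_0$, some box $k$ contains an evaluation point with probability at most $0.01$. Let
$$f_1(\theta)=f_0(\theta)+c_0N^{-\sigma}\chi(N\theta-k)e_1.$$
The perturbation has Barron norm at most $Cc_0$, so $f_1\in\mathcal F$ for small $c_0$.

Let $x$ be the center of the box and $m=f_0(x)$. Then $f_1$ also fits $m$ exactly, at $x-c_0N^{-\sigma}e_1$. The outputs under the two models agree with probability at least $0.99$. Under one of them, the error is therefore at least $c_0N^{-\sigma}/2$ with probability at least $0.495$. □

### A.7 Proof of Theorem 2

**Part (i).** Use the base design and the induction of Appendix A.4 with $\mathcal G_j=\{f_n\}$. If $r=0$, Step 4 of that proof covers every level.

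Let $\sigma\ge2$ and $t<16r$. We take $X=\theta^*$ as the anchor. It suffices to show that
$$\mathbb P[\theta^*\in Q]\le C\,\mathbb P[X^\circ\in Q]\tag{A.7}$$
for every cell $Q$ of side $t$.

Let $F$ be a face of dimension $k$ whose relative interior $F^\circ$ meets $Q$, say at $\bar\theta$. Then $\mathbb P[X^\circ\in Q]\ge3^{-K}t^k$. If $\theta^*\in Q\cap F^\circ$, the first-order condition along $F$ is
$$\nabla_Ff(\theta^*)^\top(m-f(\theta^*))=0.$$
Since $f$ and $\nabla f$ are Lipschitz, it follows that
$$|\nabla_Ff(\bar\theta)^\top(m-f(\bar\theta))|\le Ct,\qquad|m-f(\bar\theta)|\le Cr.$$
The singular values of $\nabla_Ff(\bar\theta)$ are at least $1/2$. So $m$ lies in a set of volume at most $Ct^kr^{M-k}$.

By Assumption 1(ii), $f(\theta_0)$ lies in any given ball of radius $r$ with probability at most $Cr^K$. The density of $m$ is thus at most $Cr^{K-M}$. Hence $\mathbb P[\theta^*\in Q\cap F^\circ]\le Ct^kr^{K-k}\le Ct^k$. Summing over faces proves (A.7).

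**Part (ii).**

**Step 1. Extending the base design.** For each level $0\le i\le J$, with $u=2^{-i}$, apply Lemma A.2 to $(g(v)-g(v'))/(Cu)$, where $v,v'$ are independent uniform vertices of a uniform level-$i$ cube. Add the resulting points to the base design.

Let $\tilde f$ be a fit within $\varepsilon^2$ of $f_n$. Let $b(Q)$ be the oscillation of $\tilde f-f$ over the vertices of a cube $Q$. For cubes of side $u$,
$$b(Q)\le Cu,\qquad\sum_{Q\text{ of side }u}b(Q)^2\preceq u^{2-K}/n.\tag{A.8}$$

**Step 2. Localizing the estimate.** Put $L=\ell^{C_2}\bar\rho_n(r)$, with $C_2$ large enough that $L\ge L_1$. Let $d=|\hat\theta_n-\theta^*|$. Steps 3 and 4 of Appendix A.4 give $d\le\max(L_1,4r)$, except with probability $O(\ell^{-2})$. It remains to bound the probability that $L<d\le4r$. On this event, both estimates are within $8r$ of $\theta_0$.

Except with probability $O(\ell^{-5})$, we also have $g_0\preceq\varepsilon+r\delta$. For $r\le1/4$, this follows from (A.3) at $\theta_0$ with $t\in[4r,8r)$. For $r>1/4$, it follows from (A.1).

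For large $C_2$, we therefore have $g_0\le\gamma L/8\le r$, where $\gamma=\ell^{-2}$. Also $d_f\ge L/2$ and $g_1\le Cd+2\varepsilon^2\le Cr$. The term $2d_fg_0$ in (A.4) is then at most $G/2$, and so
$$\gamma L^2/4\le G\le Crg_1.\tag{A.9}$$

**Step 3. Attributing a large error to one cube.** Let $2^{-j}$ be the least dyadic number that is at least $\min(d,1)$. Let $Q_i(\theta)$ be the closure of the level-$i$ cell containing $\theta$. The cubes $Q_j(\hat\theta_n)$ and $Q_j(\theta^*)$ share a vertex, and every cube shares a vertex with its parent. Hence
$$g_1\le C\sum_{i=j}^J\left[b(Q_i(\hat\theta_n))+b(Q_i(\theta^*))\right]+C\varepsilon^2.$$
For large $C_2$, the term $C\varepsilon^2$ can be absorbed in (A.9). So some cube $Q$ of side $u\le2d$ contains one of the two estimates and satisfies
$$G\le H(Q):=C\ell r\,b(Q).$$
Let $E_Q$ be the event that this occurs for $Q$ and some minimizer with $L<d\le4r$. By (A.9), we need only consider cubes with
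$$b(Q)\ge\beta:=c\gamma L^2/(\ell r).$$
By (A.8), these have side $u\ge c\beta$.

**Step 4. Bounding $\mathbb P[E_Q]$.** On $E_Q$, the cube has side at most $8r$ and $\theta_0$ is within $8r$ of it. This restricts $\theta_0$ to a set of probability at most $Cr^K$.

Let $d_0=\max(L,u/2)$, so that $d_f\ge d_0/2$ on $E_Q$. Divide $Q$ into $O(1)$ closed subcubes whose images under $f$ have diameter at most $d_0/(8\sqrt M)$. For each image $S_1$, fix $p_0\in S_1$. For each signed coordinate vector $e$, define
$$S_2=\left\{p\in f(\Theta):\langle e,p-p_0\rangle\ge3d_0/(8\sqrt M)\right\}.$$
On $E_Q$, for one of these $O(1)$ pairs, one of the points $f(\hat\theta_n),f(\theta^*)$ lies in $S_1$ and the other in $S_2$. Since $f(\theta^*)$ is a nearest point to $m$, the function
$$\phi(m)=\operatorname{dist}(m,S_1)^2-\operatorname{dist}(m,S_2)^2$$
then satisfies $|\phi(m)|\le H(Q)$.

The sets $S_1$ and $S_2$ are separated by at least $d_0/(4\sqrt M)$ in direction $e$. From
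$$\operatorname{dist}(m,S_i)^2=|m|^2+\min_{p\in S_i}\left(|p|^2-2\langle m,p\rangle\right),$$
we get $\phi(m+\tau e)-\phi(m)\ge\tau d_0/(2\sqrt M)$ for $\tau\ge0$. So $\{|\phi|\le H(Q)\}$ meets every line parallel to $e$ in length at most $CH(Q)/L$. Given $\theta_0$, this set has probability at most $CH(Q)/(rL)$. We conclude that
$$\mathbb P[E_Q]\preceq r^Kb(Q)/L.$$

**Step 5. Summing over cubes.** Use $b(Q)\le b(Q)^2/\beta$, then (A.8) and $K\ge2$:
$$\sum_{Q:\,b(Q)\ge\beta}\mathbb P[E_Q]\preceq\frac{r^K}{L\beta}\sum_{\substack{0\le i\le J\\2^{-i}\ge c\beta}}\frac{2^{i(K-2)}}n\preceq\frac{r^K\beta^{1-K}}{nL}\preceq\frac1n\left(\frac rL\right)^{2K-1}\le\ell^{-(2K-1)C_2}.$$
For large $C_2$, the total failure probability is $O(\ell^{-2})\le1/\ell$.

**Part (iii).** The term $\varepsilon$ follows from Theorem 1(ii). For the other term, let $r>0$ and use the setting of Appendix A.5. Write $\theta=(\theta_1,\theta')$.

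**Step 1. Placing spikes on ridges.** Set
$$D=\frac r{\ell^2},\qquad L=c_0r\left(n\ell^{2K-2}\right)^{-\frac1{2K-1}},\qquad h=\frac{KL^2}{\zeta r},\qquad w=\frac h{c_1},\qquad\kappa=\frac K{\zeta\ell^2}.$$
Let $\Phi$ be the comb of width $w$ with periods $(L,D,\dots,D)$. By (A.6), we can fix $c_1$ so that $h\Phi$ and its translates have norm at most $1/2$. The spikes occupy a fraction
$$(2w/L)(2w/D)^{K-1}\le Cc_0^{2K-1}/n$$
of space. Fix $c_0$ so that this is at most $1/(100n)$.

Let $\Phi_i$ be the comb on $\mathbb R^{K-1}$ of width $2^iw$ with all periods $D$. Define
$$R=2\kappa\sum_{i\ge0:\ 2^iw\le D/2}2^iw\,(\Phi_i-1).$$
The sum has $O(\ell)$ terms, so $R$ and its translates have norm at most $C\kappa\ell=o(1)$. Also $R\le0$, and $R=0$ on $D\mathbb Z^{K-1}$.

At a point whose sup-norm distance to this lattice is $p\ge w$, take the largest $i$ with $2^iw\le p$. Then $\Phi_i$ vanishes at that point, so $R\le-\kappa p$ there. Thus $R\le-\kappa(p-w)_+$ everywhere.

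Let $\xi$ be uniform on a period cell of $\Phi$, and take $f=f_0+\psi e_{K+1}$ with
$$\psi(\theta)=R(\theta'-\xi')+h\Phi(\theta-\xi).$$
Then $f\in\mathcal F$ and $\|\psi\|_\infty=o(r)$.

**Step 2. Showing that $\theta^*$ lies on a spike.** Suppose that $z\ge\zeta r$ and that the spike center nearest to $x$ lies in $\Theta$. Let $\Delta\le\sqrt KD/2$ be the Euclidean distance from $x'$ to $\xi'+D\mathbb Z^{K-1}$. At that center,
$$V\le L^2/4+\Delta^2+z^2-zh\le\Delta^2+z^2-L^2.$$

Consider $\theta$ outside the spikes, and let $p$ be the sup-norm distance from $\theta'$ to the same lattice. Since $|\theta'-x'|\ge\Delta-\sqrt Kp$, we have $|\theta'-x'|^2\ge\Delta^2-KDp$. Using $2z\kappa\ge KD$,
$$V(\theta)\ge\Delta^2-KDp+z^2+2z\kappa(p-w)_+\ge\Delta^2+z^2-KDw.$$
As $Dw=o(L^2)$, the minimizer lies on a spike. So $\theta_1^*$ is within $w$ of $\xi_1+L\mathbb Z$.

**Step 3. Concluding.** The design is independent of $\xi$, so it misses every spike with probability at least $0.99$. The output then equals the output for the model without the term $h\Phi$. That output may depend on $\xi'$, but it is independent of $\xi_1$.

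As in Step 3 of Appendix A.5, the error is at least $L/100$ with probability at least $0.435-o(1)$. Since $L\ge c\,r\,n^{-1/(2K-1)}/\ell$, the proof is complete. □
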